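\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\keywords{CIR process, subordinator, maximum likelihood estimator, sharp large deviations, uniform asymptotic expansions}

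\begin{document}

\title[Uniform SLD for the explosive CIR process]{Uniform sharp large deviations for the drift parameter of the explosive Cox-Ingersoll-Ross process, with or without jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We expand to all orders the tails of the maximum likelihood estimator of the drift of an explosive Cox-Ingersoll-Ross process started at any point. The relative error is uniform over all thresholds. When the process is also driven by a subordinator with finite mean, we obtain the uniform leading term and show that logarithms enter the next one.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the jump-type Cox-Ingersoll-Ross (CIR) process, that is, the nonnegative solution of
\begin{equation}\label{CIR}
\dd X_t=(\delta+bX_t)\dd t+2\sqrt{X_t}\dd B_t+\dd J_t,\qquad X_0=x\geq 0 .
\end{equation}
Here $\delta>0$, $B$ is a Brownian motion, and $J$ is an independent driftless subordinator whose L\'evy measure $\Pi$ has a finite first moment. The classical CIR diffusion corresponds to $\Pi=0$. Throughout, $b>0$, so that $X$ grows exponentially. We set
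$$\Phi(u)=\delta u+\int_0^\infty(1-e^{-u\xi})\,\Pi(\mathrm{d}\xi),\qquad \mu=\Phi'(0)<\infty .$$

When $\delta$ is known and the path is observed on $[0,T]$, the maximum likelihood estimator (MLE) of $b$ is
$$\wh b_T=\frac{X_T-x-\delta T-J_T}{\int_0^TX_t\dd t}.$$
Its limit theory is due to Overbeck \cite{Ov} for the diffusion, and to Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} for \eqref{CIR}: the error is of order $e^{-bT/2}$ and is asymptotically mixed normal. We are interested in the tails
$$Q_T(d)=\dP(\wh b_T\leq d)\ \text{ for } d<b,\qquad Q_T(d)=\dP(\wh b_T\geq d)\ \text{ for } d>b.$$
A large deviation principle identifies the limit of $T^{-1}\log Q_T(d)$. A sharp large deviation principle (SLDP) gives an expansion of $Q_T(d)$ itself.

For the Ornstein-Uhlenbeck (OU) process, whose square is a CIR diffusion with $\delta=1$, the SLDP was proved by Bercu and Rouault \cite{BR} in the stable case and by Bercu, Coutin and Savy \cite{BCS} in the other cases. See also \cite{JZ} for Cram\'er-type moderate deviations. Zani \cite{Z} treated the non-explosive CIR diffusion. The work closest to ours is that of du Roy de Chaumaray \cite{dR}, who considered $b>0$, $x=0$ and $\Pi=0$. Her Theorem 2.2 consists of five expansions, for $d<-b$, $d=-b$, $0<|d|<b$, $d=0$ and $d>b$. In each of them $d$ is fixed, and the constants degenerate as $d\to\pm b$. They therefore describe neither the passage from one regime to the next, nor the range $e^{-bT/2}\ll|d-b|\ll 1$ between the limit law and the large deviations.

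Our aim is to replace these expansions with a single one, valid for every $x\geq0$, whose relative error is uniform over all $d\neq b$. It covers the central zone, the transitions at $-b$, $0$ and $b$, and thresholds tending to infinity at any speed, and all its coefficients are explicit. We prove the uniform leading term for the whole class \eqref{CIR}, with no exponential moment on the jumps. We also show that expansions in powers of $1/T$ fail as soon as $\Pi\ne0$. As a consequence, the limit law gives the tails with vanishing relative error exactly on the zones $|d-b|=o(1/T)$.

The decomposition of the cumulant generating function extends the one in \cite{BCS,dR}, and the use of a $T$-dependent tilt goes back to Bryc and Dembo \cite{BD}. Keeping coalescing critical points inside a model integral is the classical idea of Bleistein \cite{Bl}. What makes it work here is a quadratic change of variable in which one contour and one model integral serve every threshold.

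Section 2 states the results. Section 3 derives them from four lemmas, which are proved in Section 4.

\section{Main results}

Write $d_\pm=\max(\pm d,0)$, and attach to the threshold $d$ the following continuous functions.
$$\renewcommand{\arraystretch}{1.6}
\begin{array}{c|ccccc}
 & u_d&\rho_d&q_d&z_d&r_d\\ \hline
d\leq-b&-\frac{(d-b)^2}{8d}&-d&0&\frac{b+d}{2d}&\frac{(d+b)(3d-b)}{(d-b)^2}\\
|d|\leq b&\frac b2&b&\frac{b+d}2&0&0\\
d\geq b&d-\frac b2&2d-b&\frac{3d-b}2&\frac{b-d}d&0
\end{array}$$
The starting point and the jumps enter through $\Psi(u)=xu+T\Phi(u)$ and
$$\nu=\nu_d=\frac{\Phi(u_d)}{2u_d},\qquad \kappa(u,s)=\frac{s\Phi(u)-\Phi(su)}{2us(1-s)},\qquad K_d=\int_0^1\frac{s\,\kappa(u_d,s)}{s+r_d}\dd s .$$
For $d\neq b$, put
$$n=\Psi'(u_d),\quad A=nq_d,\quad \sigma=\sqrt{nd_-},\quad L=A+\sigma,\quad \zeta=(z_d)_+,\quad\theta=\frac{d_+}{|d-b|}.$$
If $\Pi=0$, then simply $\nu=\delta/2$, $K_d=0$ and $n=x+\delta T$. The large parameter is $L$. There is $c>0$ such that $L\geq c\sqrt{T(1+|d|)}$ for all $d$ and large $T$, and $L\geq cT(1+|d|)$ for $d\geq-b/2$.

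Let $(\alpha,\beta)=(\nu+1,\nu)$ if $d<b$, and $(\alpha,\beta)=(\nu,\nu+1)$ if $d>b$. Let $Z$ be standard normal and let $G$ be gamma distributed with shape $\beta$ and scale $1$, with $Z$, $G$, $X$ independent. Define
\begin{gather*}
F(\xi)=\dE\big[\varphi(\xi+\sigma Z+\theta G)\big],\qquad \varphi(t)=\frac{t^{\alpha-1}e^{-\zeta t}}{\Gamma(\alpha)}\mathbf 1_{t>0},\qquad F_j=F^{(j)}(A),\\
g(w)=\frac{(\mathbf 1_{d<b}+\theta\,\mathbf 1_{d>b})\,(\rho_d-2dw)^{\nu+1}}{(b-dz_d-dw)\,\big(|d-b|+d_-(\zeta+w)\big)^{\nu}}=\sum_{j\geq0}g_jw^j .
\end{gather*}

One more factor is needed when $d$ is exponentially close to $b$. Let $V=\lim_{t\to\infty} e^{-bt}X_t$ and
$$y=\frac{e^{bT/2}|d-b|}{2b},\qquad Q_\infty(y)=\dP\big(Z\geq y\sqrt{bV}\big),\qquad c_\infty=\frac{e^{K_b-bx/2}\,\Gamma(2\nu_b)}{4^{\nu_b}\Gamma(\nu_b)\Gamma(\nu_b+1)}.$$
Thus $Q_\infty$ is the tail of the limit law. It is given explicitly by \eqref{lapV} and \eqref{craig}, and it is a rescaled Student tail when $x=0$ and $\Pi=0$. Set $\Lambda=y^{2\nu_b}Q_\infty(y)/c_\infty$ if $|d-b|\leq1$, and $\Lambda=1$ otherwise. We shall see that $\Lambda=1+\cO(y^{-2})$ for $y\geq1$.

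\begin{thm}\label{T1}
For the process \eqref{CIR}, as $T\to\infty$ and uniformly in $d\in\dR\setminus\{b\}$,
$$Q_T(d)=\Lambda\,e^{-\Psi(u_d)+K_d}\,g_0F_0\left[1+\cO\left(\frac{\log L}{L}\right)\right].$$
\end{thm}

\begin{thm}\label{T2}
Assume that $\Pi=0$. For every integer $p\geq1$, as $T\to\infty$ and uniformly in $d\in\dR\setminus\{b\}$,
$$Q_T(d)=\Lambda\,e^{-(x+\delta T)u_d}\Bigg[\sum_{\substack{j,k\geq0\\ j+k<p}}\frac{g_j}{k!}\Big(-\frac{nd_+}2\Big)^kF_{j+2k}+\cO\Big(\frac{g_0F_0}{L^{p}}\Big)\Bigg].$$
The term of index $(j,k)$ is $\cO(g_0F_0L^{-j-k})$, also uniformly.
\end{thm}

For a fixed threshold, the special function $F$ disappears. In the next statement, $1/\Gamma$ vanishes at the poles of $\Gamma$.

\begin{cor}\label{C1}
Fix $d\neq b$.
\begin{enumerate}[label=(\roman*)]
\item For the process \eqref{CIR},
$$e^{\Psi(u_d)-K_d}Q_T(d)\sim\begin{cases}
\Big(\dfrac{4d^2}{(d+b)(3d-b)}\Big)^{\nu}\dfrac{4|d|^{3/2}}{(d^2-b^2)\sqrt{2\pi n}}&\text{if } d<-b,\\[10pt]
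\dfrac{(nb/8)^{\nu/2}}{2\,\Gamma(1+\nu/2)}&\text{if } d=-b,\\[10pt]
\dfrac1{\Gamma(\nu+1)}\Big(\dfrac{nb(b+d)}{2(b-d)}\Big)^{\nu}&\text{if } |d|<b,\\[10pt]
\dfrac1{\Gamma(\nu)}\Big(\dfrac{2d-b}{d-b}\Big)^{\nu+1}\Big(\dfrac{n(3d-b)}2\Big)^{\nu-1}&\text{if } d>b.
\end{cases}$$
\item Assume that $\Pi=0$. Let $\alpha'=\alpha\mathbf 1_{d\geq-b}$, and let $f_j$ be the Taylor coefficients at zero of $f(w)=w^{\alpha'}(w+\zeta)^{-\alpha}(1-\theta w)^{-\beta}g(w)$. For every $p\geq1$,
$$e^{nu_d}Q_T(d)=\begin{cases}
\displaystyle\sum_{j+k<p}\frac{f_j\,(-nd/2)^kA^{\alpha-1-j-2k}}{k!\,\Gamma(\alpha-j-2k)}+\cO\big(T^{\alpha-1-p}\big)&\text{if } d>-b,\\[14pt]
\displaystyle\sum_{j<p}\frac{f_j\,(\sigma^2/2)^{(\alpha'-1-j)/2}}{2\,\Gamma((\alpha'+1-j)/2)}+\cO\big(T^{(\alpha'-1-p)/2}\big)&\text{if } d\leq-b.
\end{cases}$$
\end{enumerate}
\end{cor}

\begin{rem}
Take $x=0$ and $\Pi=0$. For $d>b$, part (i) agrees with Theorem 2.2 in the June 2018 version of \cite{dR}. In the other cases it corrects the prefactors printed there. There is an extra factor $\delta^{-1/2}$ for $d<-b$, and an extra factor $(\delta/2)^{-1/2}$ for $d=0$. The power of $T$ is $\delta/2$ rather than $\delta/2-1$ for $0<|d|<b$. It is $\delta/4$ rather than $\delta/4-1/2$ for $d=-b$. As a check, $bX_T/(e^{bT}-1)$ has the $\chi^2_\delta$ law. Hence, for $0<d<b$,
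$$Q_T(d)\geq Q_T(0)=\dP(X_T\leq\delta T)\sim\frac{(\delta bT/2)^{\delta/2}e^{-\delta bT/2}}{\Gamma(\delta/2+1)} .$$
At the single point $d=0$, this exact law also gives exponentially small corrections, as in \cite{dR}. We do not revisit them.
\end{rem}

Uniformity lets us cross the points $-b$ and $b$.

\begin{cor}\label{C2}
Consider the process \eqref{CIR}, write $\Phi_1=\Phi'(b/2)$, and let $d\neq b$ depend on $T$.
\begin{enumerate}[label=(\roman*)]
\item If $\sqrt T(d+b)\to\tau\in\dR$, then
$$Q_T(d)\sim\frac{e^{-\Psi(b/2)+K_b}}{\Gamma(\nu_b+1)}\Big(\frac{\Phi_1bT}4\Big)^{\nu_b/2}\,\dE\Big[\Big(Z+\frac\tau2\sqrt{\Phi_1/b}\Big)_+^{\nu_b}\Big].$$
\item If $T(d-b)\to\tau\in\dR$, then
$$\frac{Q_T(d)}{Q_\infty(y)}\longrightarrow\frac1{\Gamma(2\nu_b)}\int_0^\infty t^{\nu_b-1}(t-\Phi_1\tau)_+^{\nu_b}e^{-t}\dd t .$$
Consequently, $Q_T(d)/Q_\infty(y)\to1$ uniformly in $0<|d-b|\leq\varepsilon_T$ if and only if $T\varepsilon_T\to0$.
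\end{enumerate}
\end{cor}

Finally, the assumption $\Pi=0$ is necessary for an expansion in powers of $1/T$.

\begin{prop}\label{P}
Assume that $\Pi\neq0$ and fix $|d|<b$. The ratio of the two sides in Corollary \ref{C1}(i) is $1+(c_d+o(1))\,T^{-1}\log T$, where
$$c_d=\frac{\nu}{b\,\Phi_1}\Big(2\nu-\Phi_1+(\mu-2\nu)\frac{b-d}{b+d}\Big)>0 .$$
\end{prop}

\section{Proof of the main results}

Unless $d$ is declared fixed, the constants $c,C>0$, and those implied by $\cO$ and $\asymp$, depend neither on $d$ nor on $T$. We take $T$ larger than a constant independent of $d$. Put $D=b+|d|$ and $N=TD$. For $\Re u>0$,
\begin{equation}\label{Phi}
|\Phi'(u)|\leq\mu,\qquad|\Phi''(u)|\leq\mu/\Re u,\qquad\Re\Phi(u)\geq\Phi(\Re u),
\end{equation}
and $\Phi'\geq\delta$ on $[0,\infty)$. Hence $n\asymp T$ and $\delta/2\leq\nu\leq\mu/2$. From the table,
$$u_d\asymp\rho_d\asymp q_d+d_-\asymp D,\quad \rho_d\geq\max(b,|d|),\quad q_d\geq d_+,\quad|z_d|\leq1,\quad c\sqrt N\leq L\leq CN.$$
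Each affine factor of $g$ differs from its value at zero by a relative amount at most $2|w|$. So $g/g_0$ is analytic, bounded and bounded away from zero on $|w|\leq1/4$, and
\begin{equation}\label{gj}
|g_j|\leq C4^jg_0 .
\end{equation}

\subsection{Cumulant generating function}

The sign of $\wh b_T-d$ is that of $S_T$, where
$$S_t=2\int_0^t\sqrt{X_s}\dd B_s-(d-b)\int_0^tX_s\dd s .$$
Let $M(\lambda)=\dE[e^{\lambda S_T}]$. For complex $\lambda$ such that $b^2+8d\lambda\notin(-\infty,0]$, set
$$\rho=\sqrt{b^2+8d\lambda},\qquad u=\frac{\rho+b+4\lambda}4,\qquad a=\frac{\rho-b-4\lambda}4,\qquad r=\frac au .$$
Roots, powers and logarithms are principal. We have $u+a=\rho/2$ and $2ua=\lambda(d-b-2\lambda)$. Let $\Delta_d$ be the open interval with endpoints $0$ and $(d-b)/2$. On $\Delta_d$ we have $b^2+8d\lambda>(b+4\lambda)^2$, so $u$ and $a$ are positive there.

The map $\lambda\mapsto z=-4\lambda/(b+\rho)$ is conformal onto $\{\Re(b-2dz)>0\}$, and
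\begin{equation}\label{param}
\lambda=-\frac{z(b-dz)}2,\quad\rho=b-2dz,\quad u=\frac{(1-z)(b-dz)}2,\quad a=\frac{z(b-d-dz)}2 .
\end{equation}
Moreover $\mathrm{d}\lambda=-\frac12\rho\dd z$ and $\Im\lambda=-\frac12\Re\rho\,\Im z$. At $z=z_d$, the quantities $u,\rho,r$ equal $u_d,\rho_d,r_d$.

For $s\in[0,1]$, $P_s(z)=su+a$ is a nonzero real polynomial of degree at most two. Its discriminant is $\frac14(1-s)^2(b-d)^2+sd^2\geq0$, so \emph{all its roots are real}. Therefore
$$\cH(\lambda)=\int_0^1\frac{k(u,s)}{s+r}\dd s,\qquad\text{where }\ k(u,s)=\frac{\Phi(u)-\Phi(su)}{2u(1-s)}=\frac{\Phi(u)}{2u}+s\,\kappa(u,s),$$
is analytic near $\Delta_d$ and near every nonreal $\lambda$ at which $\Re u>0$.

\begin{lem}\label{L1}
Let $\Re\lambda\in\Delta_d$ and
$$v(t)=v_\lambda(t)=u-\frac\rho2\,\frac{ue^{-\rho t}}{a+ue^{-\rho t}}.$$
Then $v$ is finite on $[0,\infty)$, $\Re v_\lambda\geq v_{\Re\lambda}\geq0$, and
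$$M(\lambda)=\exp\Big(-xv(T)-\int_0^T\Phi(v(t))\dd t\Big)=\exp\big(-\Psi(u)+\cH(\lambda)+\cR_T(\lambda)\big),$$
where $\cR_T(\lambda)=x(u-v(T))-\int_T^\infty(\Phi(u)-\Phi(v(t)))\dd t$.
\end{lem}

We now write $z=z_d+w$, set $\ell=1/(L+2\theta)$, and introduce the wedge
$$\cW=\{w=\ell+te^{\pm5i\pi/8}:\ t\geq0\},$$
oriented upwards. Let $\cW_0$ be its part $t\leq1/8$, on which $|w|\leq1/6$. By \eqref{param},
\begin{equation}\label{phase}
-n(u-u_d)=Aw+\tfrac12\sigma^2w^2-\tfrac12nd_+w^2 .
\end{equation}
On $\cW$ we have $\Re w\leq\ell-t/3$ and $\Re w^2\leq\ell^2-t^2/\sqrt2$. Since $L\ell\leq1$ and $nd_+\leq A$,
\begin{equation}\label{dec1}
\Re\big(Aw+\tfrac12\sigma^2w^2\big)\leq2-\frac{At+\sigma^2t^2}3\ \text{ on }\cW,\qquad\tfrac12nd_+|w|^2\leq1+\frac{At}8\ \text{ on }\cW_0 .
\end{equation}
Together with \eqref{Phi} and $\sigma^2t^2\geq\sigma t-1$, this gives
\begin{equation}\label{dec2}
\Re u\geq cD\quad\text{and}\quad\Re\Psi(u)\geq\Psi(u_d)+cLt-C\quad\text{on }\cW_0 .
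\end{equation}
Put $m(w)=(w+\zeta)^{-\alpha}(1-\theta w)^{-\beta}$ and $\gamma=\min(1,\delta/2)$.

\begin{lem}\label{L2}
We have $F_0\asymp\ell(\ell+\zeta)^{-\alpha}$. For each integer $j\geq0$ and each $c_0>0$,
$$F_j=\frac1{2\pi i}\int_{\cW}w^je^{Aw+\sigma^2w^2/2}m(w)\dd w,\qquad\int_{\cW}|w|^je^{-c_0Lt}|m(w)|\,|\mathrm{d} w|\leq\frac{CF_0}{L^j}.$$
If $j\geq1$, the last bound can be multiplied by $(L\ell)^\gamma$.
\end{lem}

The next two lemmas deal with the thresholds inside and outside an exponentially small window around $b$.

\begin{lem}\label{L3}
We have $\Lambda=1+\cO(y^{-2})$ for $y\geq1$. Moreover, there is $\eta\in(0,b/4)$ such that, with $h_T=e^{(\eta-b/2)T}$ and uniformly in $0<|d-b|\leq h_T$,
$$Q_T(d)=Q_\infty(y)\big(1+\cO(e^{-cT})\big).$$
\end{lem}

\begin{lem}\label{L4}
Uniformly in $|d-b|\geq h_T$,
$$e^{\Psi(u_d)-K_d}Q_T(d)=\frac1{2\pi i}\int_{\cW_0}e^{\Psi(u_d)-\Psi(u)+E(w)}g(w)m(w)\dd w+\cO(e^{-cN}g_0F_0),$$
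where
\begin{equation}\label{E}
E(w)=\Big(\frac{\Phi(u)}{2u}-\nu\Big)\log\frac\rho{2a}+\int_0^1\Big(\frac{s\,\kappa(u,s)}{s+r}-\frac{s\,\kappa(u_d,s)}{s+r_d}\Big)\dd s .
\end{equation}
On $\cW_0$ we have $|E(w)|\leq C|w|\log(1/|w|)$. If $\Pi=0$, then $E=0$.
\end{lem}

\subsection{Proof of Theorem \ref{T1}}

Write $\cA=e^{-\Psi(u_d)+K_d}g_0F_0$.

Suppose first that $|d-b|\geq h_T$. Then $\Lambda=1+\cO(e^{-cN})$ by Lemma \ref{L3}. On $\cW_0$, \eqref{phase} gives $n|u-u_d|\leq C(1+L|w|)^2$. By \eqref{Phi} and \eqref{dec2},
$$|\Psi(u)-\Psi(u_d)-n(u-u_d)|\leq C(1+L|w|)^4/N .$$
As $nd_+\leq L\leq CN$, it follows that
\begin{equation}\label{phaseerr}
\Psi(u_d)-\Psi(u)=Aw+\tfrac12\sigma^2w^2+\cO\big((1+L|w|)^4/L\big).
\end{equation}
Both $\Psi(u_d)-\Psi(u)$ and $Aw+\frac12\sigma^2w^2$ have real part at most $C-cLt$. Furthermore,
$$|e^{E(w)}g(w)/g_0-1|\leq C|w|\log(1/|w|)\leq C(1+L|w|)\,L^{-1}\log L .$$
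We use $|e^\xi-e^{\xi'}|\leq|\xi-\xi'|\max(|e^\xi|,|e^{\xi'}|)$. The integrand of Lemma \ref{L4} thus differs from $g_0e^{Aw+\sigma^2w^2/2}m(w)$ by at most
$$Cg_0\,L^{-1}\log L\,(1+L|w|)^4e^{-cLt}|m(w)| .$$
By Lemma \ref{L2}, this integrates to $\cO(g_0F_0L^{-1}\log L)$. Since $|w|\geq1/10$ on $\cW\setminus\cW_0$, the same lemma shows that, for any integers $j,j'\geq0$,
\begin{equation}\label{ext}
\frac1{2\pi i}\int_{\cW_0}w^je^{Aw+\sigma^2w^2/2}m(w)\dd w=F_j+\cO(F_0L^{-j'}).
\end{equation}
The theorem follows in this range.

Now let $|d-b|$ be small. Then $\sigma=\zeta=0$, and $\nu-\nu_b$ and $K_d-K_b$ are $\cO(|d-b|)$, see \eqref{lip}. We also have
$$g_0=\theta^\beta\big(1+\cO(|d-b|)\big),\qquad F_0=\frac{\theta^{\alpha-1}}{\Gamma(\alpha)}\dE\big[(G+A/\theta)^{\alpha-1}\big],\qquad y\theta=\frac{d\,e^{bT/2}}{2b}.$$
Since $\alpha+\beta-1=2\nu$ and $b\nu_b=\Phi(b/2)$, we get
\begin{equation}\label{match}
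\frac{\Lambda\cA}{Q_\infty(y)}=\frac{e^{\Psi(b/2)-\Psi(u_d)}}{\Gamma(2\nu)}\int_0^\infty\Big(t+\frac A\theta\Big)^{\alpha-1}t^{\beta-1}e^{-t}\dd t\ \Big(1+\cO\Big(|d-b|\log\frac1{|d-b|}\Big)\Big).
\end{equation}
If $|d-b|\leq h_T$, then $\varepsilon=A/\theta$ and $\Psi(u_d)-\Psi(b/2)$ are $\cO(Th_T)$. Compare the integrand with $t^{2\nu-1}e^{-t}$. On $[0,\varepsilon]$, both have integral $\cO(\varepsilon^{2\nu})$. For $t\geq\varepsilon$, they differ by at most $C(\varepsilon/t)^\gamma t^{2\nu-1}e^{-t}$. So \eqref{match} equals $1+\cO(e^{-cT})$, and Lemma \ref{L3} gives
\begin{equation}\label{central}
Q_T(d)=\Lambda\cA\big(1+\cO(e^{-cT})\big)\qquad\text{for }0<|d-b|\leq h_T .
\end{equation}
Here $L\asymp T$, so the proof is complete. \qed

\subsection{Proof of Theorem \ref{T2}}

The bound on the term $(j,k)$ follows from \eqref{gj}, $nd_+\leq L$ and Lemma \ref{L2}. If $|d-b|\leq h_T$, then $L\ell\leq CTh_T$. By the last assertion of Lemma \ref{L2}, every term other than the first is $\cO(e^{-cT}g_0F_0)$, and \eqref{central} gives the result.

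Let $|d-b|\geq h_T$. Since $\Psi(u)=nu$ and $E=0$, the integrand of Lemma \ref{L4} is exactly $e^{Aw+\sigma^2w^2/2}m(w)\,g(w)e^{\xi}$, with $\xi=-nd_+w^2/2$. By \eqref{gj} and \eqref{dec1}, on $\cW_0$,
$$\Big|g(w)e^\xi-\sum_{j+k<p}g_jw^j\frac{\xi^k}{k!}\Big|\leq Cg_0(|w|+|\xi|)^pe^{|\xi|}\leq\frac{Cg_0}{L^p}(1+L|w|)^{2p}e^{At/8}.$$
The factor $e^{At/8}$ is absorbed by the first bound in \eqref{dec1}. By Lemma \ref{L2}, the remainder contributes $\cO(g_0F_0L^{-p})$. We conclude with \eqref{ext} and $\Lambda=1+\cO(e^{-cN})$. \qed

\subsection{Proof of Corollary \ref{C1}}

Here $d$ is fixed, so $\ell\sim1/L$. We have $L\sim A\asymp T$ if $d>-b$, and $L=\sigma\asymp\sqrt T$ otherwise. Hankel's formula, applied in the variables $w$ and $w^2$ respectively, gives for real $s$ and positive $A$, $\sigma$,
\begin{equation}\label{hankel}
\frac1{2\pi i}\int_{\cW}w^{-s}e^{Aw}\dd w=\frac{A^{s-1}}{\Gamma(s)},\qquad\frac1{2\pi i}\int_{\cW}w^{-s}e^{\sigma^2w^2/2}\dd w=\frac{(\sigma^2/2)^{(s-1)/2}}{2\,\Gamma((s+1)/2)}.
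\end{equation}
We have $gm=w^{-\alpha'}f$, where $f$ is analytic near zero and bounded on $\cW_0$ uniformly in $T$.

For (ii), expand $f$ in Lemma \ref{L4}. If $d>-b$, also expand $e^\xi$ with $\xi=-ndw^2/2$; its remainder of order $k$ is at most $|\xi|^ke^{(\Re\xi)_+}\leq C|\xi|^ke^{At/8}$. In both cases, the error in the integrand is at most $CL^{-p}(1+L|w|)^{2p}e^{-cLt}|w|^{-\alpha'}$. It integrates to $\cO(L^{\alpha'-1-p})$. Extending the remaining integrals to $\cW$ costs $\cO(e^{-cL})$, and \eqref{hankel} gives (ii).

The same argument with $p=1$, applied to the integral for $g_0F_0$ in Lemma \ref{L2}, shows for any $\Pi$ that $g_0F_0$ is equivalent to the first term of the relevant sum in (ii). Computing $f_0$ and using Theorem \ref{T1} gives (i). \qed

\subsection{Proof of Corollary \ref{C2}}

For (i), put $\tau'=\frac\tau2\sqrt{\Phi_1/b}$. We have $\nu=\nu_b+\cO(1/T)$, $K_d\to K_b$, $g_0\to2^{-\nu_b}$, $\theta=0$ and $\sigma^2\sim\Phi_1bT$. Moreover,
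$$A/\sigma\to\tau'_+,\qquad\zeta\sigma\to\tau'_-,\qquad\Psi(u_d)-\Psi(b/2)\to(\tau'_-)^2/2 .$$
The claim follows from Theorem \ref{T1} and the identity $e^{-s^2/2}\dE[Z_+^\nu e^{-sZ}]=\dE[(Z-s)_+^\nu]$.

For (ii), $A/\theta\to\Phi_1|\tau|$ and $\Psi(u_d)-\Psi(b/2)\to\Phi_1\tau_+$. Apply Theorem \ref{T1} and \eqref{match}, shifting $t$ by $\Phi_1\tau$ when $\tau>0$. The limit is strictly decreasing in $\tau$ and equals one at $\tau=0$. This proves the last assertion. \qed

\subsection{Proof of Proposition \ref{P}}

Here $r_d=0$. As $w\to0$,
$$r=\frac{b-d}b\,w+\cO(|w|^2),\qquad\frac{\Phi(u)}{2u}-\nu=\frac{(2\nu-\Phi_1)(b+d)}{2b}\,w+\cO(|w|^2),$$
and $\log(\rho/2a)=-\log w+\cO(1)$. We also have $\kappa(u_d,s)\to\nu-\mu/2$ as $s\to0$. By \eqref{lip} and \eqref{sr}, the integral in \eqref{E} therefore equals
$$-r\int_0^1\frac{\kappa(u_d,s)}{s+r}\dd s+\cO(|w|)=\Big(\nu-\frac\mu2+o(1)\Big)r\log r .$$
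Hence $E(w)=-(\chi+o(1))\,w\log w$ as $w\to0$ on $\cW_0$, uniformly in $T$, where
$$\chi=\frac{(2\nu-\Phi_1)(b+d)+(\mu-2\nu)(b-d)}{2b}.$$
Strict concavity of $\Phi$ gives $\Phi_1<2\nu<\mu$, so $\chi>0$.

By \eqref{phaseerr} and $\sigma^2=\cO(T)$, replacing $e^{\Psi(u_d)-\Psi(u)}gm$ with $g_0e^{Aw}w^{-\nu-1}$ in Lemma \ref{L4} causes a relative error $\cO(1/T)$. In the variable $Aw$, we have $A(e^{E(w)}-1)/\log T=\chi Aw+o(1)$ on bounded sets, and the left-hand side is bounded by $C(1+A|w|)$. By dominated convergence and \eqref{hankel}, the relative correction is $(\chi\nu+o(1))A^{-1}\log T$. Finally, $A\sim\Phi_1T(b+d)/2$. \qed

\section{Proof of technical Lemmas}

We shall use the following inequality repeatedly. If $z_*$ and $\xi$ are real and $|\Re z-z_*|\leq|\Im z|$, then
\begin{equation}\label{cone}
|z-\xi|\geq\tfrac14\big(|z_*-\xi|+|z-z_*|\big).
\end{equation}
Indeed, $|z-z_*|\leq\sqrt2|\Im z|\leq\sqrt2|z-\xi|$, and the triangle inequality does the rest.

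\subsection{Proof of Lemma \ref{L1}}

The first formula is the usual Riccati representation for branching processes with immigration \cite{KW,BBKP}. We justify it in the complex strip. Let $v$ be the maximal solution of
$$v'=\psi_\lambda(v):=(d-b)\lambda+bv-2(\lambda-v)^2=2(u-v)(v+a),\qquad v(0)=0 .$$
It is given by the stated formula, and it is nonnegative for $\lambda\in\Delta_d$. Let $\lambda_0=\Re\lambda$, and let $p\geq1$ satisfy $p\lambda_0\in\Delta_d$. Then $(p\Re v)'\geq\psi_{p\lambda_0}(p\Re v)$, so $p\Re v\geq v_{p\lambda_0}\geq0$ by comparison. The cubic term in $(|v|^2)'$ is $-4|v|^2\Re v\leq0$, so $v$ does not blow up.

By It\^o's formula,
$$\cE^\lambda_t=\exp\Big(\lambda S_t-v(T-t)X_t-\int_0^{T-t}\Phi(v(s))\dd s\Big)$$
is a local martingale on $[0,T]$. Choose $p>1$ as above. Then $|\cE^\lambda|^p$ is bounded by a deterministic multiple of the positive supermartingale $\cE^{p\lambda_0}$. So $\cE^\lambda$ is bounded in $L^p$ over stopping times, and it is a martingale. This gives the first formula.

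It remains to show that $\int_0^\infty(\Phi(u)-\Phi(v(t)))\dd t=\cH(\lambda)$. For $\lambda\in\Delta_d$, this is the substitution $v(t)=su$. In the strip, $\Re u>0$, $a\neq0$, and $v(t)\to u$ exponentially fast, locally uniformly in $\lambda$. Both sides are thus analytic there, so they coincide. \qed

\subsection{Proof of Lemma \ref{L2}}

If $d\geq0$, then $\sigma=\zeta=0$ and $A>0$. Hankel's formula reads $\varphi(s)=\frac1{2\pi i}\int_{\cW}e^{sw}w^{-\alpha}\dd w$ for $s>0$. Take $s=\xi+\theta G$ with $\xi>0$, and apply Fubini's theorem, using $\theta\Re w\leq1/2$.

If $d<0$, then $\theta=0$, $\sigma>0$ and $\alpha>1$. Laplace inversion gives $\varphi(s)=\frac1{2\pi i}\int_{\Re w=\ell}e^{sw}(w+\zeta)^{-\alpha}\dd w$ for all real $s$. Take $s=\xi+\sigma Z$, apply Fubini's theorem, and rotate the line onto $\cW$, which the Gaussian factor allows.

In both cases, $F(\xi)=\frac1{2\pi i}\int_{\cW}e^{\xi w+\sigma^2w^2/2}m(w)\dd w$ near $\xi=A$. Differentiation gives the formula for $F_j$.

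We next bound $F_0$ from below. If $\zeta=0$, restrict the expectation to $\{1\leq Z\leq2,\ 1\leq G\leq2\}$, where $A+\sigma Z+\theta G\asymp1/\ell$. If $\zeta>0$, then $A=\theta=0$ and $\sigma=1/\ell$. We restrict to $\{1\leq(\ell+\zeta)\sigma Z\leq2\}$, which has probability at least $c\ell/(\ell+\zeta)$. Either way, $F_0\geq c\ell(\ell+\zeta)^{-\alpha}$.

For the upper bounds, write $t=\ell s$. For $j\geq1$,
$$|w|^je^{-c_0Lt/2}\leq CL^{-j}(L|w|)^\gamma\leq CL^{-j}(L\ell)^\gamma(1+s)^\gamma .$$
All the remaining claims therefore follow from
$$\int_0^\infty(1+s)^\gamma e^{-c_0L\ell s/2}(\ell+\zeta)^\alpha|m(w)|\dd s\leq C .$$
By \eqref{cone}, $|w+\zeta|\geq c(\ell+\zeta+t)$ and $|1-\theta w|\geq c(1+\theta t)$. If $L\ell\geq1/2$, the exponential factor suffices. Otherwise $\theta\ell\geq1/4$ and $\zeta=0$, so $\ell^\alpha|m(w)|\leq C(1+s)^{-2\nu-1}$. We conclude since $2\nu-\gamma\geq\delta/2$. \qed

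\subsection{Proof of Lemma \ref{L3}}

The process $Y_t=e^{-bt}X_t$ satisfies
$$Y_t=x+\int_0^te^{-bs}(\delta\dd s+\mathrm{d} J_s)+2\int_0^te^{-bs/2}\sqrt{Y_s}\dd B_s .$$
Hence $\dE Y_t\leq x+\mu/b$, the limit $V=Y_\infty$ exists, and
\begin{equation}\label{Y}
\dE|Y_t-Y_s|\leq Ce^{-bs/2}\qquad\text{for }s\leq t\leq\infty .
\end{equation}

For $q>0$, use the process $\cE^0$ of Section 4.1 with the initial condition $v(0)=qbe^{-bT}/2$ instead of $0$. It is a bounded martingale. The function $s=2v/b$ solves $s'=bs(1-s)$, and $s(T)\to q/(1+q)$. Letting $T\to\infty$, we obtain
\begin{equation}\label{lapV}
\cL(q):=\dE\big[e^{-qbV/2}\big]=(1+q)^{-\nu_b}\exp\Big(-\frac{bxq}{2(1+q)}+\int_0^{q/(1+q)}\kappa(b/2,s)\dd s\Big).
\end{equation}
For the law of $V$ and its small values, compare \cite{BBKP,CLR}. Since $|s\Phi(u)-\Phi(su)|\leq2\mu|u|\min(s,1-s)$,
\begin{equation}\label{kappa}
|\kappa(u,s)|\leq2\mu\qquad\text{for }\Re u>0 .
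\end{equation}
Thus $\cL(q)\asymp(1+q)^{-\nu_b}$, and $\cL(q)=e^{K_b-bx/2}q^{-\nu_b}(1+\cO(1/q))$ for $q\geq1$. Craig's formula \cite{Cr} states that $\dP(Z\geq s)=\frac1\pi\int_0^{\pi/2}\exp(-s^2/(2\sin^2\phi))\dd\phi$ for $s\geq0$. It gives
\begin{equation}\label{craig}
Q_\infty(y)=\frac1\pi\int_0^{\pi/2}\cL\Big(\frac{y^2}{\sin^2\phi}\Big)\dd\phi .
\end{equation}
Now $\frac1\pi\int_0^{\pi/2}\sin^{2\nu}\phi\dd\phi=4^{-\nu}\Gamma(2\nu)/(\Gamma(\nu)\Gamma(\nu+1))$. This proves the first assertion. We also obtain $Q_\infty(y)\geq c(1+y)^{-2\nu_b}$ and, by Markov's inequality, $\dP(V\leq\varepsilon)\leq C\varepsilon^{\nu_b}$.

For the second assertion, write $e^{bT/2}(\wh b_T-b)/(2b)=U_1/U_2$, where
$$U_1=\int_0^Te^{-b(T-t)/2}\sqrt{Y_t}\dd B_t,\qquad U_2=b\int_0^Te^{-b(T-t)}Y_t\dd t .$$
Let $Y=Y_{T/2}$, and let $Z_T$ be $\int_{T/2}^Te^{-b(T-t)/2}\dd B_t$ divided by its standard deviation. Then $Z_T$ is standard normal and independent of $Y$. By \eqref{Y}, It\^o's isometry and $(\sqrt s-\sqrt{s'})^2\leq|s-s'|$,
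$$\dE\big|U_1-Z_T\sqrt{Y/b}\big|^2+\dE|U_2-Y|+\dE|V-Y|\leq Ce^{-bT/4}.$$
Take $\varepsilon=e^{-bT/64}$. Outside an event of probability $\cO(e^{-cT})$, these three differences are at most $\varepsilon^4$, while $V\geq2\varepsilon$ and $|Z_T|,|Z|\leq1/\varepsilon$. In that case,
$$\Big|\frac{U_1}{U_2}-\frac{Z_T}{\sqrt{bY}}\Big|+\Big|\frac Z{\sqrt{bY}}-\frac Z{\sqrt{bV}}\Big|\leq C\varepsilon^{3/2}.$$
The pairs $(Z_T,Y)$ and $(Z,Y)$ have the same law. The variable $Z/\sqrt{bV}$ is symmetric, and its density is bounded by $\dE\sqrt{bV/(2\pi)}<\infty$. Hence $|Q_T(d)-Q_\infty(y)|\leq Ce^{-c_1T}$ for some $c_1>0$ and all $d\neq b$. For $|d-b|\leq h_T$, we have $Q_\infty(y)\geq ce^{-2\nu_b\eta T}$. It suffices to choose $\eta<\min(b,c_1/\nu_b)/4$. \qed

\subsection{Proof of Lemma \ref{L4}}

Set $\wt M=\exp(-\Psi(u)+\cH)$. A star denotes the value of a quantity at the vertex $z_*=z_d+\ell$. By \eqref{param},
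\begin{equation}\label{afac}
a=\tfrac12(w+\zeta)(1-\theta w)\big(|d-b|+d_-(\zeta+w)\big).
\end{equation}
Thus $a_*\geq\ell|d-b|/4>0$. As $u_*>0$ too, we have $\lambda_*\in\Delta_d$.

Let $\cU$ be the union of the vertical half-lines of the $\lambda$-plane that start on the image of $\cW_0$ and point away from the real axis. It includes the whole line $\Re\lambda=\lambda_*$. On $\cW_0$ we have $|\rho/\rho_d-1|\leq1/3$, hence $\Re\rho^2>0$. Along each half-line, $\Re\rho^2$ is constant and $|\Im\rho^2|$ is nondecreasing. Consequently, along each half-line,
\begin{equation}\label{mono}
|\arg\rho|<\pi/4,\qquad\Re\rho\text{ is nondecreasing},\qquad\Re u-\tfrac14\Re\rho\text{ is constant}.
\end{equation}
In particular $\Re u\geq cD$ on $\cU$, and $\wt M(\lambda)/\lambda$ is analytic near $\cU$. The inequality $|\Re z-z_*|\leq|\Im z|$ holds on $\cW_0$. Since $\mathrm{d} z=-2\dd\lambda/\rho$, it persists along the half-lines. So \eqref{cone} applies throughout $\cU$.

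\medskip
\noindent\emph{Step 1: the integrand on $\cW_0$.} Since $\int_0^1(s+r)^{-1}\dd s=\log(\rho/2a)$, we have $\cH=\nu\log(\rho/2a)+K_d+E(w)$. Also $\mathrm{d}\lambda/\lambda=\rho\dd z/(z(b-dz))$. Here $z=w+\zeta$ if $d<b$, and $z=-(1-\theta w)/\theta$ if $d>b$. With \eqref{afac}, this yields
\begin{equation}\label{form}
-\sgn(d-b)\,\wt M(\lambda)\frac{\mathrm{d}\lambda}\lambda=e^{-\Psi(u)+K_d+E(w)}g(w)m(w)\dd w .
\end{equation}
The branches agree at $w=\ell$, and hence along $\cW_0$.

If $\Pi=0$, then $\kappa=0$ and $\Phi(u)/2u=\nu$, so $E=0$. In general, these two functions of $u$ are analytic and bounded on $\Re u>0$, by \eqref{Phi} and \eqref{kappa}. Cauchy's estimate gives
\begin{equation}\label{lip}
\Big|\partial_u\frac{\Phi(u)}{2u}\Big|+|\partial_u\kappa(u,s)|\leq\frac C{\Re u}.
\end{equation}
On $\cW_0$ we have $|u|\asymp|\rho|\asymp D$, $|u-u_d|\leq CD|w|$ and $|r-r_d|\leq C|w|$. By \eqref{afac} and \eqref{cone}, $cD|w|^2\leq|a|\leq CD$. So the first term of \eqref{E} is $\cO(|w|\log(1/|w|))$.

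Apply \eqref{cone} to the roots of $P_s$. This gives $|su+a|\geq c(su_*+a_*)\geq csD$, so $|s+r|\geq cs$, and therefore
\begin{equation}\label{sr}
|s+r|\geq c(s+|r|).
\end{equation}
The integral in \eqref{E} is thus bounded by
$$C|w|+C\int_0^1\frac{|r-r_d|\,s\dd s}{(s+|r|)(s+r_d)}\leq C|w|+C\int_0^1\frac{|r-r_d|\dd s}{s+|r-r_d|/2}\leq C|w|\log\frac1{|w|}.$$
This proves the bound on $E$.

Evaluating \eqref{form} at $w=\ell$ and using Lemma \ref{L2}, we get $\wt M(\lambda_*)\asymp\cA|z_*|/\ell$. We have $1\leq|z_*|/\ell\leq CN$, because this ratio is $1+\zeta L$ if $d<b$, and $1+L/\theta$ with $\theta\geq1$ if $d>b$. Since $\cH(\lambda_*)\geq0$ and $|\Psi(u_*)-\Psi(u_d)|\leq C$,
\begin{equation}\label{size}
c\,e^{-\Psi(u_d)}\leq\wt M(\lambda_*)\leq CN\cA .
\end{equation}

\medskip
\noindent\emph{Step 2: inversion on the vertical line.} Let $\lambda=\lambda_*+i\omega$. Apply \eqref{cone} to the factors of $a$ in \eqref{param}. As $|z_*|\leq2$ and $|\omega|\leq CD(1+|z-z_*|)^2$,
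\begin{equation}\label{alow}
|a|\geq ca_*(1+|z-z_*|)\geq ca_*(1+|\omega|/D)^{1/2}.
\end{equation}
Next, $Td_+\ell\leq C$ gives $e^{-\rho_*T}\leq Ce^{-\rho_dT}$. Hence
\begin{equation}\label{small}
\frac{D^2e^{-\rho_*T}}{a_*}\leq\frac{CD^2}{|d-b|}\Big(N+\frac D{|d-b|}\Big)e^{-T\max(b,|d|)}\leq Ce^{-cN}.
\end{equation}
The last inequality is clear for $|d-b|\geq1$. For $h_T\leq|d-b|\leq1$, the middle expression is $\cO(Te^{-2\eta T})$.

We have $|u/a|=|\rho/2a-1|\leq C\Re\rho/a_*$ and $\Re\rho\geq\rho_*\asymp D$. The functions $se^{-sT}$ and $s^2e^{-sT}$ decrease for $s\geq\rho_*$. So, for $t\geq T$, \eqref{small} gives $|ue^{-\rho t}/a|\leq1/2$, and then
$$|u-v(t)|\leq C(\Re\rho)^2e^{-t\Re\rho}/a_* .$$
It follows that $|\cR_T(\lambda)|\leq Ce^{-cN}$ on the whole line.

Write $v_*=v_{\lambda_*}$. By Lemma \ref{L1} and \eqref{Phi}, $\Re\Phi(v)\geq\Phi(v_*)+\delta(\Re v-v_*)$. Direct integration gives
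$$\Re\int_0^Tv(t)\dd t=T\Re u-\frac12\log\Big|\frac{\rho}{2(a+ue^{-\rho T})}\Big| .$$
With \eqref{mono} and \eqref{alow}, we deduce that
$$\frac{|M(\lambda)|}{M(\lambda_*)}\leq C\Big|\frac{\rho\,a_*}{\rho_*a}\Big|^{\delta/2}e^{-\delta T(\Re\rho-\rho_*)/4}\leq C(1+|\omega|/D)^{-\delta/4}.$$
Since $|\lambda_*|\geq cD\ell$ and $\log(1/\ell)\leq CN$, this implies $\int_\dR|M(\lambda)/\lambda|\dd\omega\leq CNM(\lambda_*)$. The Laplace inversion formula for the tail of $S_T$ therefore converges absolutely, and $S_T$ has no atom. Using \eqref{size} and the bound on $\cR_T$, we get
\begin{equation}\label{inv}
Q_T(d)=\frac{\sgn(d-b)}{2\pi i}\int_{\lambda_*+i\dR}M(\lambda)\frac{\mathrm{d}\lambda}\lambda=\frac{\sgn(d-b)}{2\pi i}\int_{\lambda_*+i\dR}\wt M(\lambda)\frac{\mathrm{d}\lambda}\lambda+\cO(e^{-cN}\cA).
\end{equation}

\medskip
\noindent\emph{Step 3: a bound away from the real axis.} We claim that, on the part of $\cU$ where $|\Im z|\geq1/10$,
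\begin{equation}\label{far}
|e^{\cH(\lambda)}|\leq C(|\rho|/D)^{\delta/2}(1+|\lambda|/D)^{-\delta/8}.
\end{equation}
On this set, \eqref{cone} gives $|z-\xi|\geq c(1+|\xi|+|z|)$ for all real $\xi$. So $|P(z)|\geq c\max_{[-4,4]}|P|$ for every polynomial $P$ of degree at most two whose roots are real.

For $P(z)=b-d-dz$, this yields $|a|\geq cD(1+|z|)$. For $P=P_s$, we use $P_s(b/d)=-b/2$ if $b/4\leq d\leq b$, and $P_s(1)=(b-2d)/2$ otherwise. This yields $|s+r|\geq cD/|u|$. Since also $|s+r|\geq|s+\Re r|$ and $|u|\leq CD(1+|z|)^2$,
$$\int_0^1\frac{\mathrm{d} s}{|s+r|}\leq C\log(2+|u|/D)\leq C_1\log(2+|z|).$$
On the other hand,
$$\Big|k(u,s)-\frac\delta2\Big|\leq\frac12\int_0^\infty\min\Big(\xi,\frac2{|u|(1-s)}\Big)\Pi(\mathrm{d}\xi).$$
This is always at most $\mu/2$. By dominated convergence, it is at most $\delta/(4C_1)$ once $|u|(1-s)$ exceeds some constant $C_2$. The other values of $s$ form a set of length at most $C_2/|u|$, on which $|s+r|^{-1}\leq C|u|/D$. Therefore
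$$|e^{\cH(\lambda)}|\leq C\,|\rho/a|^{\delta/2}(2+|z|)^{\delta/4}\leq C(|\rho|/D)^{\delta/2}(1+|z|)^{-\delta/4}.$$
As $|\lambda|\leq CD(1+|z|)^2$, this proves \eqref{far}.

\medskip
\noindent\emph{Step 4: deformation of the contour.} Inside $\cU$, we move the line in \eqref{inv} to the image of $\cW_0$ together with the two vertical half-lines issued from its ends. For fixed $T$ and $d$, the horizontal segments joining the two contours at heights $\pm R$ have bounded length. By \eqref{mono} and \eqref{far}, $\wt M$ is bounded on them as $R\to\infty$. Their contribution is thus $\cO(1/R)$, and Cauchy's theorem applies.

At the ends of $\cW_0$ we have $|\Im z|\geq1/10$ and $|\Im\lambda|\geq cD$. We also have $\Re u-u_d\geq cD$ there, by \eqref{phase}, \eqref{dec1} and $A+\sigma^2\asymp nD$. By \eqref{mono}, $\Re u-u_d\geq c(D+|\rho|)$ on the two half-lines. Using \eqref{Phi}, \eqref{far} and \eqref{size}, their contribution is at most
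$$Ce^{-\Psi(u_d)-cN}\int_{cD}^\infty(1+\omega/D)^{-\delta/8}\frac{\mathrm{d}\omega}\omega=\cO(e^{-cN}\cA).$$
Finally, the map $\lambda\mapsto z$ exchanges the upper and lower half-planes, so the remaining arc is $\cW_0$ run downwards. Reversing its orientation and using \eqref{form} gives the formula of the lemma. \qed

\end{document}
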